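# Super-activation by Horodecki channels: exact thresholds and additive upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wang–Duan bound $Q_\Gamma$ on quantum capacity is additive and vanishes on Horodecki (PPT) channels. We study how far a bound with these properties can be lowered. We give two new additive semidefinite programming bounds, $Q_\Delta$ and $Q_\nabla$, that vanish on Horodecki channels, and show that $Q_\Delta\le Q_\Gamma$. We then characterize, by one semidefinite condition for each block length, the channels that have positive quantum capacity together with some Horodecki channel. The $d$-dimensional depolarizing channel that preserves its input with probability $\lambda$ has this property exactly when $d\lambda^2+\lambda>1$, which for qubits means error probability below $3/8$. For the BB84 channel the threshold is $(3-\sqrt3)/6$. On these two families, no subadditive upper bound that vanishes on Horodecki channels has a larger zero set than $Q_\nabla$. Finally, for square input dimensions $d$, the largest advantage of PPT-preserving codes over Horodecki-assisted codes is $\frac12\log d$, to within one qubit.

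## I. Introduction

The quantum capacity $Q(\mathcal N)$ is a regularized coherent information, and most of what is known about it comes from bounds. Wang and Duan [1] introduced a semidefinite programming (SDP) bound $Q_\Gamma$, which satisfies [1], [2]
$$Q\le Q^{FHA}\le Q^{PPTp}\le Q_\Gamma .$$
The middle terms are the capacities with forward-Horodecki-assisted (FHA) codes and with PPT-preserving (PPTp) codes [3]. The Rains information [4] and its geometric Rényi version [5] are smaller than $Q_\Gamma$, but they still bound $Q^{PPTp}$. That capacity is positive whenever the Choi matrix is not PPT [3], [6].

Call a function $f$ on channels *admissible* if $f\ge Q$, $f$ is subadditive under tensor products, and $f$ vanishes on Horodecki channels. The bound $Q_\Gamma$ is admissible. Every admissible $f$ satisfies
$$f(\mathcal N)\ge Q(\mathcal N\otimes\mathcal H)\quad\text{for all Horodecki channels }\mathcal H. \tag{1}$$
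Super-activation [7] therefore limits how far $Q_\Gamma$ can be improved.

Horodecki channels are known to activate certain erasure and depolarizing channels [7]–[9], and a further example appears in [10]. In the other direction, the closest work is that of Wu [11]. He found a tensor-closed class of zero-capacity channels that strictly contains the Horodecki channels, so $Q^{FHA}=0<Q^{PPTp}$ is possible. His criterion is a sufficient condition, and it gives no rate bound when it fails. To our knowledge, the exact activation threshold was not known even for the qubit depolarizing channel.

We now fix notation. All systems are finite-dimensional, logarithms are binary, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. A channel $\mathcal N:\mathcal L(A)\to\mathcal L(B)$ has adjoint $\mathcal N^\dagger$ and Choi matrix $J=\sum_{ij}|i\rangle\langle j|\otimes\mathcal N(|i\rangle\langle j|)$. An operator $X$ is *PPT* if $X\ge0$ and $X^{T_A}\ge0$, and *strictly PPT* if both are positive definite. A *Horodecki channel* is a channel whose Choi matrix is PPT. An operator is *decomposable* if it equals $X+Y^{T_A}$ with $X,Y\ge0$. The decomposable operators form the dual cone of the PPT operators.

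We write $\pm X\le S$ for $-S\le X\le S$. If $\pm X_i\le S_i$ for $i=1,2$, then expanding the products of the positive operators $S_i\pm X_i$ gives
$$\pm X_1\otimes X_2\le S_1\otimes S_2,\qquad \operatorname{Tr}X_1X_2\le\operatorname{Tr}S_1S_2, \tag{2}$$
the latter when the spaces coincide. The maps $X\mapsto(\operatorname{Tr}X)I\pm X^T$ are completely positive, so
$$\pm X^{T_A}\le I_A\otimes\operatorname{Tr}_AX\qquad(X\ge0). \tag{3}$$

An FHA code for $\mathcal N$ is an unassisted code for $\mathcal N\otimes\mathcal H$, where $\mathcal H$ is any Horodecki channel. Let $F^{FHA}(\mathcal N,k)$ be the supremum of the channel fidelity over such codes of size $k$. For PPTp codes the optimal fidelity is [3]
$$F^{PPTp}(\mathcal N,k)=\max\{\operatorname{Tr}JW:\ 0\le W\le\rho_A\otimes I,\ \pm W^{T_B}\le\rho_A\otimes I/k,\ \operatorname{Tr}\rho_A=1\}. \tag{4}$$
Each capacity is the supremum of the rates $r$ for which $F(\mathcal N^{\otimes n},\lfloor2^{rn}\rfloor)\to1$. The zero-error PPTp capacity is denoted by $Q_0^{PPTp}$. After a change of variables, the dual SDP of [1] reads
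$$Q_\Gamma(\mathcal N)=\log\min\{\mu:\ J\le X,\ \pm X^{T_A}\le S,\ \operatorname{Tr}_BS\le\mu I_A\}. \tag{5}$$

In this paper, we first construct two admissible SDP bounds, one of which is never larger than $Q_\Gamma$. We then prove our main result: if a Schwarz inequality fails, some Horodecki channel makes the right side of (1) positive. The two results meet on the depolarizing and BB84 families. Lastly, we show that the new bounds can lie far below $Q^{PPTp}$. We also lower the bound on the Smith–Yard super-activation rate from the value $1.123$ reported in [1] to $\log\frac32\approx0.585$.

## II. Two additive upper bounds of quantum capacity

Let $C$ be a copy of $B$. For $Y\in\mathcal L(B)$ put $|Y\rangle\!\rangle=\sum_iY|i\rangle_B\otimes|i\rangle_C$, and let $V=I_A\otimes|I\rangle\!\rangle$. For a Hermitian operator $Z$ on $AB$ define
$$K(Z)=(Z\otimes I_C)\,VV^\dagger\,(Z\otimes I_C)\ge0$$
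and
$$\Delta(Z)=\min\{\mu:\ K(Z)\le G,\ \pm G^{T_A}\le S_{AB}\otimes I_C,\ \operatorname{Tr}_BS\le\mu I_A\}. \tag{6}$$
The dual program is
$$\Delta(Z)=\max\{\operatorname{Tr}K(Z)R:\ R\ge0,\ \pm R^{T_A}\le\Omega,\ \operatorname{Tr}_C\Omega=\rho_A\otimes I_B,\ \operatorname{Tr}\rho_A=1\}. \tag{7}$$
Both programs are strictly feasible, so their values agree and are attained. Our bounds are
$$Q_\Delta(\mathcal N)=\log\Delta(J),\qquad Q_\nabla(\mathcal N)=\log\Delta(J^{T_A}).$$
The auxiliary system $C$ and the Cauchy–Schwarz step in Lemma 2 appear in Wu's zero-capacity argument [11].

**Theorem 1.** *The quantities $Q_\Delta$ and $Q_\nabla$ are nonnegative, additive, and zero on Horodecki channels, and $Q_\Delta\le Q_\Gamma$. If $q=\min\{Q_\Delta(\mathcal N),Q_\nabla(\mathcal N)\}$, then*
$$F^{FHA}(\mathcal N^{\otimes n},k)^2\le 2^{nq}/k .$$
*Consequently, both are admissible, and both are strong converse bounds on $Q^{FHA}$.*

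**Proof.** We have $K(Z_1\otimes Z_2)=K(Z_1)\otimes K(Z_2)$. By (2), tensor products of feasible points are feasible in both (6) and (7). Hence $\Delta$ is multiplicative.

If $O\ge0$ and $V^\dagger OV=I_A$, then $O^{1/2}V$ is an isometry, so
$$OVV^\dagger O\le O. \tag{8}$$
Taking $O=J\otimes I_C$ gives $K(J)\le J\otimes I_C$. A feasible point of (5) thus gives a feasible point of (6) with $G=X\otimes I_C$, and $Q_\Delta\le Q_\Gamma$. For a Horodecki channel, both $J$ and $J^{T_A}$ are Choi matrices of Horodecki channels, so $\Delta(J)\le1$ and $\Delta(J^{T_A})\le1$.

Now take an unassisted code of size $k$, with reference system $L$. Its encoded state is a mixture of pure states, so it suffices to bound the fidelity for pure inputs. The output for a pure input is $EJE^\dagger$, where $E:A\to L$ and $\|E\|_2=1$. The adjoint of the decoder maps the target maximally entangled state to an operator $P_{LB}$ with $0\le P\le I$ and $\operatorname{Tr}_LP=I_B/k$. The fidelity is
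$$F=\operatorname{Tr}P\,EJE^\dagger=\operatorname{Tr}P^{T_L}\,\bar EJ^{T_A}\bar E^\dagger, \tag{9}$$
and $\operatorname{Tr}_L(P^{T_L})^2=\operatorname{Tr}_LP^2\le I_B/k$. Lemma 2 below applies to both expressions in (9), and gives $F^2\le2^q/k$.

The case $k=1$ shows that $q\ge0$. Applying the inequality to $\mathcal N^{\otimes n}\otimes\mathcal H$ completes the proof. ∎

**Lemma 2.** *Let $Z_{AB}$ and $P_{LB}$ be Hermitian, with $\operatorname{Tr}_LP^2\le I_B/k$, and let $E:A\to L$ have $\|E\|_2=1$. There are $R\ge0$, a state $\rho_A$ and $\Omega'_{BC}\ge0$ such that*
$$|\operatorname{Tr}P\,EZE^\dagger|^2\le\operatorname{Tr}K(Z)R,\qquad \pm R^{T_A}\le\rho_A\otimes\Omega',\qquad \operatorname{Tr}_C\Omega'\le I_B/k .$$
*In particular, $|\operatorname{Tr}P\,EZE^\dagger|^2\le\Delta(Z)/k$.*

**Proof.** Put $R=E^\dagger K(P)E$. By Cauchy–Schwarz,
$$|\operatorname{Tr}P\,EZE^\dagger|^2\le\|\operatorname{Tr}_B(PEZ)\|_2^2=\big\|\langle\!\langle I|PEZ|I\rangle\!\rangle\big\|_2^2=\operatorname{Tr}K(Z)R .$$
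We have $R^{T_A}=E^TK(P)^{T_L}\bar E$. By (3), we may take $\rho_A=E^T\bar E$ and $\Omega'=\operatorname{Tr}_LK(P)$, and then $\operatorname{Tr}_C\Omega'=\operatorname{Tr}_LP^2$. For any feasible point of (6), inequality (2) gives
$$\operatorname{Tr}K(Z)R\le\operatorname{Tr}G^{T_A}R^{T_A}\le\operatorname{Tr}(S\otimes I_C)(\rho_A\otimes\Omega')\le\mu/k. \qquad ∎$$

## III. A lower bound from super-activation

Define
$$D_{\mathcal N}=J\otimes I_C-K(J^{T_A})^{T_A},\qquad \Psi(Y)=\mathcal N^\dagger(Y)^T=\operatorname{Tr}_B[J(I\otimes Y)].$$
For $X,Y\in\mathcal L(B)$, the definitions give the following identities between operators on $A$:
$$\langle\!\langle X|J\otimes I_C|Y\rangle\!\rangle=\Psi(YX^\dagger),\qquad \langle\!\langle X|K(J^{T_A})^{T_A}|Y\rangle\!\rangle=\Psi(Y)\Psi(X)^\dagger. \tag{10}$$
Thus $D_{\mathcal N}$ is the defect in the Schwarz inequality for $\Psi$.

**Theorem 3.** *For every channel $\mathcal N$, the following are equivalent.*

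1. *$Q(\mathcal N\otimes\mathcal H)>0$ for some Horodecki channel $\mathcal H$.*
2. *$Q^{FHA}(\mathcal N)>0$.*
3. *For some $n$, the operator $D_{\mathcal N^{\otimes n}}$ is not decomposable across $A^n:B^nC^n$.*

**Proof.** Statement 1 implies 2, because tensor powers of $\mathcal H$ are Horodecki channels.

Suppose that 3 fails. Decomposability of $D_{\mathcal N}$ is equivalent to the existence of $G$ with
$$K(J^{T_A})\le G,\qquad G^{T_A}\le J\otimes I_C. \tag{11}$$
A Horodecki channel satisfies (11) with $G=J^{T_A}\otimes I_C$, and this $G$ has positive partial transpose. Tensoring the two solutions shows that (11) holds for every $\mathcal N^{\otimes n}\otimes\mathcal H$.

For that product channel, apply Lemma 2 to the second expression in (9), and write $\Omega=\rho_A\otimes\Omega'$. Since $G\ge0$, $\Omega^{T_A}\ge0$ and $0\le R^{T_A}+\Omega\le2\Omega$,
$$F^2\le\operatorname{Tr}(R+\Omega^{T_A})G=\operatorname{Tr}(R^{T_A}+\Omega)G^{T_A}\le2\operatorname{Tr}\Omega(J\otimes I_C)\le2/k .$$
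This holds for all $n$ and $\mathcal H$, so 2 fails.

Finally, suppose that 3 holds, and apply Lemmas 4 and 5 below to $\mathcal N^{\otimes n}$. For suitable $n'$ and $\mathcal H$, the channel $\mathcal N^{\otimes n'}\otimes\mathcal H$ generates a Bell pair with fidelity as close to one as we wish. By continuity and data processing, its coherent information is then positive. Hence $Q(\mathcal N\otimes\mathcal H)\ge Q(\mathcal N^{\otimes n'}\otimes\mathcal H)/n'>0$. ∎

For an auxiliary system $B'$, write $\Lambda(X)=(\mathcal N\otimes\mathrm{id}_{B'})(X^{T_A})$. This map sends PPT states to states, and its adjoint is $\Psi\otimes\mathrm{id}$. Let $\chi(\sigma_\pm)$ denote the Holevo information of two equiprobable states $\sigma_+$ and $\sigma_-$.

Schwarz inequalities are known to imply monotonicity of relative entropy [12]. The next lemma goes in the opposite direction. It uses a logarithmic singularity of the entropy, a device familiar from work on coherent information [13].

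**Lemma 4.** *Suppose $D_{\mathcal N}$ is not decomposable. Then there are a system $B'$, a strictly PPT state $\sigma_{AB'}$ and a traceless Hermitian $X$ such that, for all sufficiently small $\delta>0$, the states $\sigma_\pm=\sigma\pm\delta X$ satisfy $\chi(\Lambda(\sigma_\pm))>\chi(\sigma_\pm)$.*

**Proof.** Start with $B'$ a copy of $BC$. Let $Y_\alpha$ be the matrix units of $\mathcal L(B)$, so that the vectors $|\alpha\rangle=|Y_\alpha\rangle\!\rangle$ form the standard basis of $B'$. Put $Y=\sum_\alpha Y_\alpha\otimes|\alpha\rangle\langle\alpha_0|$ for a fixed $\alpha_0$. By (10),
$$\Lambda^\dagger(YY^\dagger)-\Lambda^\dagger(Y)\Lambda^\dagger(Y)^\dagger=D_{\mathcal N}^{T_{B'}} .$$
By duality, some PPT state $\sigma_0$ has negative expectation on this operator. After mixing in a little of the maximally mixed state, we may assume $\sigma_0$ is strictly PPT. Thus
$$a:=\operatorname{Tr}\Lambda^\dagger(Y)^\dagger\sigma_0\Lambda^\dagger(Y)>\operatorname{Tr}Y^\dagger\Lambda(\sigma_0)Y\ge0 .$$

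All outputs of $\Lambda$ are supported on $\operatorname{supp}\mathcal N(I)\otimes B'$, and $\Lambda(\sigma_0)$ is invertible there. Inverses below refer to this space. Put $X_0=\Lambda^\dagger(Y)^\dagger\sigma_0$. Then $a=\operatorname{Tr}X_0\sigma_0^{-1}X_0^\dagger=\operatorname{Tr}\Lambda(X_0)Y$. Cauchy–Schwarz gives
$$a^2\le b\,\operatorname{Tr}Y^\dagger\Lambda(\sigma_0)Y,\qquad b:=\operatorname{Tr}\Lambda(X_0)\Lambda(\sigma_0)^{-1}\Lambda(X_0)^\dagger .$$
Hence $b>a$.

Now add a qubit to $B'$, and set
$$\sigma=\sigma_0\otimes\operatorname{diag}(1-\epsilon,\epsilon),\qquad X=X_0\otimes|1\rangle\langle0|+X_0^\dagger\otimes|0\rangle\langle1| .$$
If $\sigma=\sum_us_u|u\rangle\langle u|$, the second-order expansion of the entropy gives
$$\chi(\sigma\pm\delta X)=\frac{\delta^2}{2\ln2}\,\gamma_\sigma(X)+O(\delta^3),\qquad \gamma_\sigma(X)=\sum_{u,v}|\langle u|X|v\rangle|^2\,\frac{\ln s_u-\ln s_v}{s_u-s_v},$$
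where the quotient is $1/s_u$ when $s_u=s_v$. The same expansion holds for the images under $\Lambda$.

Both $X$ and $\Lambda(X)$ only connect eigenvalues of order $\epsilon$ with eigenvalues of order one. Therefore, as $\epsilon\to0$,
$$\gamma_\sigma(X)=2a\ln(1/\epsilon)+O(1),\qquad \gamma_{\Lambda(\sigma)}(\Lambda(X))=2b\ln(1/\epsilon)+O(1).$$
Fix $\epsilon$ so small that the second quantity exceeds the first. ∎

We next turn this gain into a PPT state from which $\mathcal N$ releases a Bell pair. As in the private states of [14], the phase of the Bell pair is hidden in a shield. We use three standard results.

- *Random coding* [15]. For a classical–quantum channel and an i.i.d. random codebook of rate below the Holevo information, the expected average error of a suitable decoder tends to zero.
- *Pinching* [16]. If $\mathcal P$ is a pinching with $v$ projections, then $X\le v\,\mathcal P(X)$ for $X\ge0$.
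- *Random signs* [17, Thm. 4.1.1]. For Hermitian $N\times N$ matrices $A_m$ and independent uniform signs $\epsilon_m$, we have $\mathbb E\|\sum_m\epsilon_mA_m\|\le(2\ln(2N)\,\|\sum_mA_m^2\|)^{1/2}$.

**Lemma 5.** *Suppose the conclusion of Lemma 4 holds. Then there are Horodecki channels $\mathcal H_n$ such that one use of $\mathcal N^{\otimes n}\otimes\mathcal H_n$, followed by local decoding, generates a Bell pair with fidelity tending to one.*

**Proof.** *Step 1: parameters.* Choose $c>0$ with $\sigma\ge cI$ and $\sigma^{T_A}\ge cI$. Let $\mathcal B$ be the set of Hermitian $\theta$ with $\|\theta-\sigma\|_2<c$. Every element of $\mathcal B$ is strictly PPT, and $\mathcal B$ is invariant under $\theta\mapsto\sigma^{it}\theta\sigma^{-it}$ for real $t$. Fix $\delta$ so small that $\sigma_\pm\in\mathcal B$ and there are rates with
$$\chi(\sigma_\pm)<r_1<r_2<r_3<\chi(\Lambda(\sigma_\pm)).$$

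Put $\theta_\pm=\sigma^{-s/2}\sigma_\pm^{1+s}\sigma^{-s/2}$. As $s\to0$, these operators tend to $\sigma_\pm$, and their average trace is $1+s\chi(\sigma_\pm)\ln2+O(s^2)$. Fix $s>0$ such that $\theta_\pm\in\mathcal B$ and the average trace is at most $2^{sr_1}$.

*Step 2: a PPT operator that dominates a codebook.* For $x\in\{+,-\}^n$, let $\sigma_x$ and $\theta_x$ be the corresponding tensor products. Write $\sigma^{\otimes n}=\sum_\beta\beta\,\Pi_\beta$, and let $\mathcal P$ be the pinching by the spectral projections $\Pi_\beta$. Their number $v$ is polynomial in $n$. The map $\mathcal P$ is a limit of averages of conjugations by $(\sigma^{it})^{\otimes n}$. Hence $\mathcal P(\theta_x)$ is PPT by Step 1.

Put $\ell=2^{nr_2}$. The scalar inequality $z\le u+u^{-s}z^{1+s}$, valid for $z\ge0$ and $u>0$, gives
$$\Pi_\beta\sigma_x\Pi_\beta\le\ell\beta\,\Pi_\beta+(\ell\beta)^{-s}\Pi_\beta\sigma_x^{1+s}\Pi_\beta=\ell\beta\,\Pi_\beta+\ell^{-s}\Pi_\beta\theta_x\Pi_\beta .$$
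Draw $M=\lceil2^{nr_3}\rceil$ independent uniform codewords $x_1,\dots,x_M$, and set
$$\Sigma=v\Big(\ell\,\sigma^{\otimes n}+\ell^{-s}\sum_m\mathcal P(\theta_{x_m})\Big),\qquad \eta=\frac{\operatorname{Tr}\Sigma}{M}.$$
Then $\Sigma$ is strictly PPT, and the pinching inequality gives $\sigma_{x_m}\le\Sigma$ for every $m$. Moreover,
$$\mathbb E\,\eta\le v\big(2^{-n(r_3-r_2)}+2^{-ns(r_2-r_1)}\big).$$

Let $p_e$ be the optimal average error in identifying $m$ from $\Lambda^{\otimes n}(\sigma_{x_m})$. By random coding and the last estimate, $\mathbb E(p_e+n\eta)\to0$. Fix codebooks with $p_e+n\eta\to0$.

*Step 3: hiding one bit.* Put $\Sigma'=\Sigma+\eta\sum_m\sigma_{x_m}$. This operator is PPT and has trace $2\eta M$. The matrices $A_m=\Sigma'^{-1/2}\sigma_{x_m}\Sigma'^{-1/2}$ satisfy $0\le A_m\le I$, so $\sum_mA_m^2\le\sum_mA_m\le I/\eta$. With $N=(\dim AB')^n$, there are therefore signs $\epsilon_m$ such that
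$$\pm Z\le\nu,\qquad Z:=\frac1M\sum_m\epsilon_m\sigma_{x_m},\qquad \nu:=\frac1M\sqrt{\frac{2\ln(2N)}{\eta}}\;\Sigma' .$$
The operator $\nu$ is PPT, and $\operatorname{Tr}\nu=\sqrt{8\eta\ln(2N)}\to0$.

*Step 4: the Horodecki channel.* Give Alice a qubit $L$ and the system $A^n$. Give Bob a qubit $L'$ and the system $B'^n$. Let $\phi^\pm$ be the projections onto $(|00\rangle\pm|11\rangle)/\sqrt2$, and define a state $\omega$ by
$$(1+\operatorname{Tr}\nu)\,\omega=\frac1M\sum_m\phi^{\epsilon_m}\otimes\sigma_{x_m}^{T_{A^n}}+\frac{|01\rangle\langle01|+|10\rangle\langle10|}{2}\otimes\nu^{T_{A^n}} .$$
Transpose Alice's systems. The right side becomes the direct sum of two copies of $\frac1{2M}\sum_m\sigma_{x_m}$ and the block
$$\frac12\begin{pmatrix}\nu&Z\\ Z&\nu\end{pmatrix}\ge0 .$$
So $\omega$ is PPT. If $\omega_1$ is Alice's marginal, then $\omega_1^{-1/2}\omega\,\omega_1^{-1/2}$ is the Choi matrix of a Horodecki channel $\mathcal H_n$ whose input is a copy of $\operatorname{supp}\omega_1$. This channel prepares $\omega$ from a purification of $\omega_1$.

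Alice sends $A^n$ through $\mathcal N^{\otimes n}$. In the $m$-th term, Bob then holds $L'$ and $\Lambda^{\otimes n}(\sigma_{x_m})$. He decodes $m$ and corrects the phase $\epsilon_m$ on $L'$. The fidelity with $\phi^+$ is at least $(1-p_e)/(1+\operatorname{Tr}\nu)$, which tends to one. ∎

**Corollary 6.** *Suppose that for some $Y\in\mathcal L(B)$,*
$$\mathcal N^\dagger(Y)\,\mathcal N^\dagger(Y)^\dagger\not\le\mathcal N^\dagger(Y^\dagger Y). \tag{12}$$
*Then $Q(\mathcal N\otimes\mathcal H)>0$ for some Horodecki channel $\mathcal H$, and every admissible bound is positive at $\mathcal N$.*

**Proof.** By (10), $\langle\!\langle Y^\dagger|D_{\mathcal N}|Y^\dagger\rangle\!\rangle$ is the transpose of $\mathcal N^\dagger(Y^\dagger Y)-\mathcal N^\dagger(Y)\mathcal N^\dagger(Y)^\dagger$. So $D_{\mathcal N}$ is negative on a product vector and is not decomposable. Apply Theorem 3 and (1). ∎

## IV. Exact thresholds

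For $d\ge2$ and $0\le\lambda\le1$, let $\mathcal D_\lambda(\rho)=\lambda\rho+(1-\lambda)(\operatorname{Tr}\rho)I/d$. For $0\le q\le\frac12$, the BB84 channel $\mathcal B_q$ applies a bit flip and a phase flip independently, each with probability $q$.

**Theorem 7.**

1. *If $d\lambda^2+\lambda\le1$, then $Q^{FHA}(\mathcal D_\lambda)=Q_\nabla(\mathcal D_\lambda)=0$. Otherwise $Q(\mathcal D_\lambda\otimes\mathcal H)>0$ for some Horodecki channel $\mathcal H$.*
2. *If $q\ge(3-\sqrt3)/6$, then $Q^{FHA}(\mathcal B_q)=Q_\nabla(\mathcal B_q)=0$. Otherwise $Q(\mathcal B_q\otimes\mathcal H)>0$ for some Horodecki channel $\mathcal H$.*

*Consequently, on both families $Q_\nabla$ has the largest zero set of any admissible bound.*

**Proof.** We use $G=K(J^{T_A})$ in (6). Every vector of $ABC$ has the form $\sum_j|j\rangle\otimes|Y_j^\dagger\rangle\!\rangle$ for a tuple $Y=(Y_j)$. Let $\mathcal S$ be the map with Choi matrix $S$. The computation in (10) shows that the quadratic forms of $S\otimes I_C$ and $G^{T_A}$ are
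$$w_{\mathcal S}(Y)=\sum_{ij}\langle i|\mathcal S^\dagger(Y_i^\dagger Y_j)|j\rangle,\qquad g(Y)=h\big((\mathcal N^\dagger(Y_j))_j\big), \tag{13}$$
where $h(Z)=\sum_{ij}\langle i|Z_jZ_i^\dagger|j\rangle$. Feasibility requires $|g|\le w_{\mathcal S}$. By Cauchy–Schwarz, $|h(Z)|\le\|Z\|^2$, where $\|Z\|^2:=\sum_j\|Z_j\|_2^2$ for tuples.

Take $\mathcal S=\mathcal N$, so that $\mu=1$, and write $w=w_{\mathcal N}$. Decompose $Y_j=y_jI+X_j$ with $X_j$ traceless. Put $y=\sum_jy_j|j\rangle$ and $u=\sum_j\mathcal N^\dagger(X_j)|j\rangle$. Then
$$w(Y)-w(X)=g(Y)-g(X)=\|y+u\|^2-\|u\|^2 .$$
Hence $Q_\nabla(\mathcal N)=0$ whenever all traceless tuples satisfy
$$w(X)-g(X)\ge0,\qquad w(X)+g(X)-2\|u\|^2\ge0. \tag{14}$$

*Depolarizing channels.* Put $e=\|\sum_jX_j|j\rangle\|^2$. Then
$$w(X)=\lambda e+\frac{1-\lambda}{d}\|X\|^2,\qquad |g(X)|\le\lambda^2\|X\|^2,\qquad \|u\|^2=\lambda^2e .$$
If $d\lambda^2+\lambda\le1$, then $\lambda^2\le(1-\lambda)/d$ and $\lambda\le\frac12$, so (14) holds. Otherwise take $Y=|0\rangle\langle1|$ in (12). The expectations of its two sides in $|0\rangle$ are $\lambda^2$ and $(1-\lambda)/d$, so Corollary 6 applies.

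*BB84 channels.* Put $t=1-2q$. Order the Pauli matrices as $(\sigma_1,\sigma_2,\sigma_3)=(\sigma_x,\sigma_z,\sigma_y)$. The channel multiplies them by $(\lambda_1,\lambda_2,\lambda_3)=(t,t,t^2)$. Write $X_j=\sum_a\langle j|\sigma_a|v_a\rangle\,\sigma_a$ with $v_a\in\mathbb C^2$. If $c$ denotes the index different from $a$ and $b$, then $u=\sum_a\lambda_av_a$ and
$$w(X)=\sum_a\|v_a\|^2+\sum_{a\ne b}\lambda_c\langle v_a|v_b\rangle,\qquad g(X)=\sum_a\lambda_a^2\|v_a\|^2-\sum_{a\ne b}\lambda_a\lambda_b\langle v_a|v_b\rangle .$$

So (14) asks for two $3\times3$ matrices to be positive semidefinite. Both have diagonal entries $1-\lambda_a^2$. Their off-diagonal entries are $\lambda_c+\lambda_a\lambda_b$ and $\lambda_c-3\lambda_a\lambda_b$, respectively. On $(1,-1,0)$ they have eigenvalues $1-3t^2$ and $1+t^2$. On the orthogonal complement they are
$$\begin{pmatrix}1+t^2&\sqrt2\,t(1+t^2)\\ \sqrt2\,t(1+t^2)&1-t^4\end{pmatrix},\qquad \begin{pmatrix}1-3t^2&\sqrt2\,t(1-3t^2)\\ \sqrt2\,t(1-3t^2)&1-t^4\end{pmatrix}.$$
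The determinants are $(1+t^2)^2(1-3t^2)$ and $(1-3t^2)(1-2t^2+5t^4)$. Thus (14) holds when $3t^2\le1$, that is, when $q\ge(3-\sqrt3)/6$.

Otherwise take $Y=\sigma_x+i\sigma_z$ in (12). On the $-1$ eigenvector of $\sigma_y$, the two sides equal $4t^2$ and $2-2t^2$. Corollary 6 applies again. ∎

The qubit depolarizing channel has error probability $p=\frac34(1-\lambda)$. It has zero capacity for $p\ge\frac14$ [18], and it is a Horodecki channel only for $p\ge\frac12$. By Theorem 7, Horodecki channels super-activate it for every $p\in[\frac14,\frac38)$, and for no larger $p$. At $p=\frac38$, the map $\Psi$ is Choi's example of a Schwarz map that is not 2-positive [19].

**Remark.** Wu's criterion [11] asks for an operator $O$ with $0\le O\le J\otimes I_C$, $O^{T_A}\ge0$ and $V^\dagger OV=I_A$. These conditions force $OV=(J\otimes I_C)V$. Then (8) gives $O\ge K(J)$ and $O^{T_A}\ge K(J^{T_A})$. Taking $G=O^{T_A}$ and $S=J$ shows that $Q_\nabla$ vanishes on his class.

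The inclusion is strict. For the qubit channel $\mathcal D_\lambda$, form the $3\times3$ matrix with entries $\frac12\operatorname{Tr}\big(\sigma_a^T\langle\!\langle\sigma_a|O|\sigma_b\rangle\!\rangle\sigma_b^T\big)$. Let $\alpha$ and $\beta$ be the means of its diagonal and off-diagonal entries. From $K(J)\le O\le J\otimes I_C$ we get $\alpha+2\beta\ge3\lambda^2$ and $\alpha-\beta\le1-\lambda$. The same construction with $O^{T_A}$ and untransposed Pauli matrices changes the sign of $\beta$, and gives $\alpha-2\beta\ge3\lambda^2$. Hence $3\lambda^2\le1-\lambda$, so that criterion requires $\lambda<0.435$, whereas the true threshold is $\frac12$.

## V. Comparison with other bounds

No bound that is valid for PPTp codes can go below $Q^{PPTp}$. The next result measures how much this costs.

**Theorem 8.** *For every $d=m^2$ with integer $m\ge2$, there is a channel $\mathcal N$ of input dimension $d$ with*
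$$Q_0^{PPTp}(\mathcal N)=Q^{PPTp}(\mathcal N)=Q_\Gamma(\mathcal N)=\tfrac12\log d,\qquad Q_\Delta(\mathcal N)\le1,\qquad Q_\nabla(\mathcal N)\le1 .$$
*For this channel, $Q^{PPTp}-Q^{FHA}\ge\frac12\log d-1$. For every channel of input dimension $d$, $Q^{PPTp}-Q^{FHA}\le\frac12\log d$.*

**Proof.** Let $\{p_x,U_x\}$ be a finite weighted unitary 2-design on $A=\mathbb C^m\otimes\mathbb C^m$, with all $p_x>0$. One exists by Carathéodory's theorem. Define
$$\mathcal N(\rho)=\sum_xp_x|x\rangle\langle x|\otimes\operatorname{Tr}_2(U_x\rho U_x^\dagger).$$
Random unitaries revealed only to the receiver were used to separate capacities in [20], [21].

Up to a unitary on $A$, the $x$-th block of $J$ is $p_x$ times an unnormalized maximally entangled state of Schmidt rank $m$, tensored with an identity. The support projection $\Pi$ of $J$ therefore satisfies $\|\Pi^{T_B}\|=1/m$. Taking $\rho_A=I/d$ and $W=\Pi/d$ in (4) gives $F^{PPTp}(\mathcal N,m)=1$. Let $\pi=\mathcal N(I/d)$. Then $\pm J^{T_A}\le m\,I_A\otimes\pi$, so (5) gives $Q_\Gamma\le\log m$. This proves the equalities.

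Unitary conjugation acts irreducibly on the traceless operators. So for traceless $H\in\mathcal L(A)$,
$$\|\pi^{-1/2}\mathcal N(H)\|_2^2=m\sum_xp_x\|\operatorname{Tr}_2U_xHU_x^\dagger\|_2^2=m^2\,\frac{m^2-1}{m^4-1}\|H\|_2^2\le\|H\|_2^2 .$$
Given $Y\in\mathcal L(B)$, put $Y_0=Y-(\operatorname{Tr}\pi Y)I$ and $H=\mathcal N^\dagger(Y_0)$, which is traceless. Since $\|H\|_2^2=\operatorname{Tr}\mathcal N(H)^\dagger Y_0$, Cauchy–Schwarz gives $\|H\|_2^2\le\operatorname{Tr}Y_0^\dagger\pi Y_0$. Equivalently,
$$|\operatorname{Tr}\pi Y|^2+\|\mathcal N^\dagger(Y_0)\|_2^2\le\operatorname{Tr}Y^\dagger\pi Y. \tag{15}$$

Let $Z$ be $J$ or $J^{T_A}$, and put $Z_0=Z-I_A\otimes\pi$. By the parallelogram identity, $G=2K(I_A\otimes\pi)+2K(Z_0)$ dominates $K(Z)$. We also have $\langle\!\langle Y|\operatorname{Tr}_AK(Z_0)|Y\rangle\!\rangle=\|\mathcal N^\dagger(Y_0)\|_2^2$. So (3) and (15) give
$$\pm G^{T_A}\le2I_A\otimes\big(|\pi\rangle\!\rangle\langle\!\langle\pi|+\operatorname{Tr}_AK(Z_0)\big)\le2\,I_A\otimes\pi\otimes I_C .$$
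Hence $\Delta(Z)\le2$.

The last assertion follows from Lami's squashed entanglement bound [22, Prop. 9]. It states that for a state $\varrho$, an integer $k\ge2$, and $0\le P\le I$ with $\|P^{T_B}\|\le1/k$,
$$(\operatorname{Tr}\varrho P)\log k\le E_{sq}(\varrho)+\log(2+1/k).$$
Take any channel $\mathcal N$ and a feasible point of (4) for $\mathcal N^{\otimes n}$. Apply this inequality to $\varrho=\rho^{1/2}J^{\otimes n}\rho^{1/2}$ and $P=\rho^{-1/2}W\rho^{-1/2}$, with inverses on the support. Since
$$2E_{sq}(\varrho)\le I(A^n:B^n)_\varrho\le n\log d+nQ(\mathcal N),$$
we obtain $Q^{PPTp}\le\frac12(\log d+Q)\le\frac12\log d+Q^{FHA}$. ∎

We close with the two channels that serve as examples of activation in [1].

**Example (erasure channel).** Let $\mathcal E_{a,b}(\rho)=a\rho\oplus b\operatorname{Tr}\rho$, with input dimension $d\ge2$ and $a,b>0$. When $a+b=1$, the choice $Y=|0\rangle\langle1|$ satisfies (12). So even a qubit erasure channel has positive capacity together with some Horodecki channel, at every erasure probability below one.

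For the 50% erasure channel $\mathcal N_e$, we claim that
$$Q(\mathcal N_e\otimes\mathcal H)\le Q^{FHA}(\mathcal N_e)\le\log\frac{1+\sqrt d}{2}. \tag{16}$$
Formula (13) does not require trace preservation, so we may apply it to any $\mathcal E_{a,b}$. Let $X_j$ and $y_j$ be the diagonal blocks of $Y_j$, and put $u=\sum_jX_j|j\rangle$. Then
$$|g|=\big|a^2h(X)+2ab\operatorname{Re}\langle y|u\rangle+b^2\|y\|^2\big|\le a^2\|X\|^2+ab\|u\|^2+(ab+b^2)\|y\|^2 .$$
This is at most $w_{\mathcal S}$ for $\mathcal S(\rho)=(a^2(\operatorname{Tr}\rho)I+ab\rho)\oplus(ab+b^2)\operatorname{Tr}\rho$, because the off-diagonal blocks of $Y_j$ only increase $w_{\mathcal S}$. Thus $\mu=da^2+2ab+b^2$ is feasible. Choose $a=\frac12d^{-1/4}$ and $b=\frac12d^{1/4}$, so that $\mu=(1+\sqrt d)/2$.

Consider an FHA code for $\mathcal N_e^{\otimes n}$, with pure input as in (9). Let $F_U\in[0,1]$ be its fidelity when $U$ is the set of unerased positions. Lemma 2 and the multiplicativity of $\Delta$ give
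$$\sum_Ua^{|U|}b^{n-|U|}F_U\le\sqrt{\mu^n/k}.$$
When $\big||U|-n/2\big|\le n^{2/3}$, the coefficient of $F_U$ is $2^{-n+o(n)}$. The other sets have total probability $o(1)$. Hence $F\le o(1)+2^{o(n)}\sqrt{\mu^n/k}$, which proves (16).

For the Smith–Yard dimension $d=4$, the bound is $\log\frac32$. Here $Q^{PPTp}(\mathcal N_e)\ge1$, since PPTp codes can keep the unerased pairs.

**Example (Werner–Holevo channel).** The qutrit channel $\mathcal W_3(\rho)=\frac12((\operatorname{Tr}\rho)I-\rho^T)$ has $Q=0$ and $Q^{PPTp}=\log\frac53\approx0.737$ [3]. We show that
$$0<Q^{FHA}(\mathcal W_3)\le Q_\nabla(\mathcal W_3)\le\tfrac12 .$$
Positivity follows from (12) with $Y=|0\rangle\langle1|$, evaluated on $|1\rangle$.

For the upper bound, take $\mathcal S(\rho)=\frac{\sqrt2}{8}(3(\operatorname{Tr}\rho)I-\rho^T)$. It has $\mu=\sqrt2$ and $S\ge\frac{\sqrt2}{4}I$. Every tuple can be written as $Y_j=\psi_jI+|j\rangle\langle\bar\varphi|+X_j$, with $\operatorname{Tr}X_j=0$ and $\sum_jX_j^T|j\rangle=0$. The cross terms with $X$ vanish in (13), and
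$$g=\|\psi\|^2-2\operatorname{Re}\langle\psi|\varphi\rangle-\|\varphi\|^2+\tfrac14h(X^T),\qquad w_{\mathcal S}\ge\sqrt2\big(\|\psi\|^2+\|\varphi\|^2\big)+\tfrac{\sqrt2}{4}\|X\|^2 .$$
The matrix $\left(\begin{smallmatrix}1&-1\\-1&-1\end{smallmatrix}\right)$ has eigenvalues $\pm\sqrt2$, so $|g|\le w_{\mathcal S}$.

## VI. Conclusions

The bound $Q_\Gamma$ can be lowered without losing additivity or the SDP form, and the improved bound can lie $\frac12\log d-1$ below the PPTp-assisted capacity. A Schwarz inequality limits all such improvements: wherever it fails, some Horodecki channel produces a positive joint capacity. For the depolarizing and BB84 channels, $Q_\nabla$ vanishes exactly up to this limit.

The activating channels of Lemma 5 come from a random construction, and we have not estimated their dimensions or rates. We do not know whether $Q_\nabla\le Q_\Gamma$ for every channel. It is also open whether $Q^{FHA}=0$ always implies $Q_\nabla=0$, which would reduce Theorem 3 to a single SDP.
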